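\documentclass{article}
\usepackage[width=17cm,height=22cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\erm}{f_{\mathbf{Z}_{\s}}}

\title{Learning from networked examples: a short proof of the sample error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training examples that share vertices of a hypergraph are dependent. Wang, Ramon and Guo weighted such examples by a fractional matching and bounded the sample error of least squares over a convex class. We prove their bound in about a page, with no Bernstein inequality, variance estimate or ratio inequality. The proof improves the denominator $300M^4$ in their exponent to $3M^2$, which is best possible. It follows that their bound, as printed, holds exactly when $M\ge 1/10$.
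\end{abstract}

\section{Introduction}
A supervised learner sees labeled examples $\bz_i=(\bx_i,y_i)$, $1\le i\le m$, and must predict the label of a fresh input. Often several examples are built from a common object. Two ratings given by one viewer, for instance, both contain that viewer's features, so they are not independent.

Wang, Ramon and Guo \cite{wrg13} deal with this by weighting the examples so that each object carries total weight at most one. Their main theorem says that the sum $\s$ of the weights can replace the sample size in the classical bound for least squares over a convex class. They reach it through networked versions of the Bennett, Bernstein and ratio inequalities.

This paper gives a shorter route. To each hypothesis $f$ we attach the function
\[
F_f=1-\frac{\text{excess loss of }f}{2M^2},
\]
where $M$ bounds the residuals. If $f$ has a large sample error, the mean of $F_f$ is below one by definition. H\"older's inequality then makes the weighted product of $F_f$ over the sample exponentially small in expectation. But a tangent line shows that for the empirical minimizer this product is \emph{at least one}. Markov's inequality and a union bound finish the proof.

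Sections \ref{sec:problem} and \ref{sec:pre} give the model and the bound to be proved, and Section \ref{sec:related} discusses earlier arguments. The whole proof is in Sections \ref{subsec:ineq} and \ref{subsec:erm}. Section \ref{subsec:sharp}, which the proof does not need, shows that the constant is optimal, and Section \ref{sec:conclusion} concludes. Table \ref{tbl:notations} collects the main symbols.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|}
\hline
Notation & Meaning\\ \hline
$\eta(v)$ & indices of the hyperedges containing the vertex $v$\\ \hline
$w_i$, $\s$ & weight of example $i$, sum of the weights\\ \hline
$\cE$, $\cE_\s$ & expected risk, weighted empirical risk\\ \hline
$f_\cH$, $\erm$ & minimizers of $\cE$ and of $\cE_\s$ in $\cH$\\ \hline
$\cE_\cH(f)$ & sample error $\cE(f)-\cE(f_\cH)$\\ \hline
$\cN(\cH,\tau)$ & covering number at radius $\tau$\\ \hline
\end{tabular}
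\caption{Notations}\label{tbl:notations}
\end{table}

\section{Problem Statement}\label{sec:problem}
The model is that of \cite{wrg13}.

\subsection{The network}
Let $G$ be a $k$-partite hypergraph on a finite vertex set $V^{(1)}\cup\dots\cup V^{(k)}$, with hyperedges $e_1,\dots,e_m$, $m\ge1$. Each hyperedge contains one vertex of each part. Put $\eta(v)=\{i: v\in e_i\}$.

\subsection{Features and examples}
Each vertex in $V^{(j)}$ has a random feature in a compact metric space $\cX^{(j)}$. The features of the vertices of $e_i$ form an input $\bx_i\in\cX=\cX^{(1)}\times\dots\times\cX^{(k)}$. With a real label $y_i$ this gives the example $\bz_i=(\bx_i,y_i)\in\cZ=\cX\times\mathbb{R}$. The family $\mathbf{Z}=(\bz_i)_{i=1}^m$ is a \emph{$G$-networked sample}.

\subsection{Independence assumption}
The hypergraph is fixed. The vertex features are independent, and those in $V^{(j)}$ have law $\rho_j$. Given all features, the labels are independent and $y_i$ has law $\rho_{y|\bx_i}$. Hence all examples have the same law $\rho$, with input marginal $\rho_1\otimes\dots\otimes\rho_k$. For a function $F$ on $\cZ$ we write $\E F=\int F\,d\rho$.

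\section{Preliminaries}\label{sec:pre}

\subsection{Learning task}
The hypothesis space $\cH$ is a nonempty compact subset of $\mathcal{C}(\cX)$, the continuous functions with the supremum norm. The \emph{expected risk} of $f$ is $\cE(f)=\E(f(\bx)-y)^2$. Fix a minimizer $f_\cH$ of $\cE$ in $\cH$. The \emph{sample error} of $f\in\cH$ is $\cE_\cH(f)=\cE(f)-\cE(f_\cH)$.

\subsection{Estimating the sample error}
\begin{definition}
For $\tau>0$, the covering number $\cN(\cH,\tau)$ is the least number of disks of radius $\tau$, centered in $\cH$, that cover $\cH$.
\end{definition}

\begin{definition}
For $M>0$, the class $\cH$ is $M$-bounded if $\rho(U)=1$, where $U$ is the closed set
\[
U=\{(\bx,y)\in\cZ: |f(\bx)-y|\le M\text{ for all }f\in\cH\}.
\]
\end{definition}

Let $\cH$ be compact, convex and $M$-bounded. The main theorem of \cite{wrg13} (Theorem 7 of the arXiv version) states that the weighted empirical minimizer $\erm$, defined in Section \ref{subsec:feasible}, satisfies
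\begin{equation}\label{eq:wrg}
\Pr\big(\cE_\cH(\erm)\ge\epsilon\big)\le\cN\Big(\cH,\frac{\epsilon}{12M}\Big)\exp\Big(-\frac{\s\epsilon}{300M^4}\Big)
\qquad\text{for all }\epsilon>0.
\end{equation}
The power $M^4$ appears to be a misprint for $M^2$, the only power compatible with rescaling the labels. Theorem \ref{thm:main} covers both readings. It gives the version with $300M^2$ for every $M$, and it gives \eqref{eq:wrg} as printed for $M\ge1/10$. For each $M<1/10$, Theorem \ref{thm:sharp} shows that the printed version is false.

\section{Related work}\label{sec:related}

\subsection{The original proof}
The argument of \cite{wrg13} follows Cucker and Zhou \cite[Chapter 3]{cz07}. It begins with a product inequality for networked samples. From this it derives Bennett's inequality, Bernstein's inequality, a ratio inequality for one function, and a ratio inequality for a class. A projection lemma for convex classes supplies the variance condition that the ratio inequalities require. The authors' later paper \cite{wgr17} also works through Bennett- and Bernstein-type inequalities. We keep only the product inequality and the union bound over a cover.

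\subsection{Product inequalities}
Lemma \ref{lem:product} is not new. It is Theorem 5 of \cite{wrg13} and a case of Finner's generalized H\"older inequality \cite{finner92}; see \cite{glss15,prw15} for related tail bounds. We prove it in full by the usual method of integrating one variable at a time.

\subsection{Fast rates for independent examples}
Mehta and Williamson \cite{mw14} apply the Cram\'er--Chernoff method directly to the excess loss. This avoids ratio inequalities, but one must still derive a condition on the distribution from convexity and then turn it into a bound on an exponential moment. Here the only moment needed is the mean of the excess loss, which is the sample error itself.

Using convexity on the sample, rather than under $\rho$, is the idea of the offset method of Liang, Rakhlin and Sridharan \cite{lrs15}, developed further in \cite{vij21,krv22}. The closest relative of Lemma \ref{lem:erm} that we know is Vijaykumar's tangent inequality for exp-concave losses \cite[Section 4]{vij21}, whose remainder is quadratic in the loss difference. The offset method continues by symmetrization, which relies on independent examples. The logarithmic form in Lemma \ref{lem:erm} needs no such step, and we have not seen it elsewhere.

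Bounding a product by that of an envelope on each cell of a cover is a classical device for maximum likelihood \cite{wald49,ws95}. Products of affine functions of the data are familiar from inference by betting \cite{wsr24}.

\section{The weighting method}\label{sec:weighting}

\subsection{Feasible weighting}\label{subsec:feasible}
Weights $w_1,\dots,w_m\ge0$ are \emph{feasible} if $\sum_{i\in\eta(v)}w_i\le1$ for every vertex $v$. In particular $w_i\le 1$. Fix feasible weights with $\s=\sum_iw_i>0$. In \cite{wrg13} they are chosen to maximize $\s$, but the proof works for any choice. Let $\mathbf{Z}_\s$ be the weighted sample, and let $\erm$ be any minimizer in $\cH$ of
\[
\cE_\s(f)=\frac1\s\sum_{i=1}^m w_i\,(f(\bx_i)-y_i)^2 .
\]

\subsection{An exponential inequality}\label{subsec:ineq}
The network enters only through the following lemma.

\begin{lemma}\label{lem:product}
If $F:\cZ\to(0,\infty)$ is bounded and measurable, then $\E\prod_i F(\bz_i)^{w_i}\le(\E F)^\s$.
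\end{lemma}
\begin{proof}
Let $T_i$, $i\in A$, be bounded positive random variables, where $\sum_{i\in A}w_i\le1$. The weighted AM--GM inequality, with the unused weight put on the number $1$, gives $\prod_{A}(T_i/\E T_i)^{w_i}\le1+\sum_{A}w_i(T_i/\E T_i-1)$. Taking expectations yields H\"older's inequality
\begin{equation}\label{eq:holder}
\E\prod_{i\in A}T_i^{w_i}\le\prod_{i\in A}(\E T_i)^{w_i}.
\end{equation}
Now integrate $\prod_iF(\bz_i)^{w_i}$ one variable at a time, first over the labels and then over the vertex features. The label $y_i$ occurs only in factor $i$, and averaging over it leaves a function of $\bx_i$. The feature of $v$ occurs only in the factors $i\in\eta(v)$. So at each step the factors involved have total weight at most one, and \eqref{eq:holder} moves the integral inside each of their powers. At the end, factor $i$ has become $(\E F)^{w_i}$.
\end{proof}

\subsection{The ERM approach with $\mathbf{Z}_\s$}\label{subsec:erm}
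Let $\cH$ be compact, convex and $M$-bounded. For $f\in\cH$ define
\[
F_f(\bx,y)=1+\frac{(f_\cH(\bx)-y)^2-(f(\bx)-y)^2}{2M^2}\quad\text{on }U,
\]
and put $F_f=1$ on the null set $\cZ\setminus U$. Then $\frac12\le F_f\le\frac32$. For $f,g\in\cH$ we have
\begin{equation}\label{eq:F}
\E F_f=1-\frac{\cE_\cH(f)}{2M^2},\qquad |F_f-F_g|\le\frac{\|f-g\|_\infty}{M},
\end{equation}
the first by definition and the second because $t^2$ is $2M$-Lipschitz on $[-M,M]$.

Empirical risk minimization (ERM) makes the weighted arithmetic mean of $F_{\erm}$ on the sample at least one. By convexity, the same is true of the geometric mean.

\begin{lemma}\label{lem:erm}
If all $\bz_i$ lie in $U$, which happens almost surely, then $\prod_iF_{\erm}(\bz_i)^{w_i}\ge1$.
\end{lemma}
\begin{proof}
For $b\in[-1,1]$, the function $a\mapsto\log(1+(a^2-b^2)/2)$ is convex on $[-1,1]$, since its second derivative is $2(2-a^2-b^2)/(2+a^2-b^2)^2\ge0$. At $a=b$ it has value $0$ and slope $b$. Therefore
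\begin{equation}\label{eq:tangent}
\log\Big(1+\frac{a^2-b^2}{2}\Big)\ge b(a-b)\qquad\text{for }a,b\in[-1,1].
\end{equation}
Apply this with $a_i=(f_\cH(\bx_i)-y_i)/M$ and $b_i=(\erm(\bx_i)-y_i)/M$ to get
\[
\sum_iw_i\log F_{\erm}(\bz_i)\ \ge\ \sum_iw_ib_i(a_i-b_i)\ =\ \frac{\s}{2M^2}\,\frac{d}{dt}\Big|_{t=0}\cE_\s\big((1-t)\erm+tf_\cH\big).
\]
The derivative is nonnegative, because the segment from $\erm$ to $f_\cH$ lies in $\cH$ and $\erm$ minimizes $\cE_\s$ on $\cH$.
\end{proof}

The two lemmas give the sample error bound.

\begin{theorem}\label{thm:main}
Let $\cH\subseteq\mathcal{C}(\cX)$ be compact, convex and $M$-bounded. For all $\epsilon,\tau>0$,
\[
\Pr\big(\cE_\cH(\erm)\ge\epsilon\big)\le\cN(\cH,\tau)\exp\Big(-\frac{\s(\epsilon-4M\tau)}{2M^2}\Big).
\]
In particular,
\begin{equation}\label{eq:main}
\Pr\big(\cE_\cH(\erm)\ge\epsilon\big)\le\cN\Big(\cH,\frac{\epsilon}{12M}\Big)\exp\Big(-\frac{\s\epsilon}{3M^2}\Big).
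\end{equation}
\end{theorem}
\begin{proof}
Split $\{f\in\cH:\cE_\cH(f)\ge\epsilon\}$ into at most $\cN(\cH,\tau)$ nonempty sets of diameter at most $2\tau$. Let $D$ be one of them, fix $g\in D$, and put $F=F_g+2\tau/M$. By \eqref{eq:F},
\[
F\ge F_f\ \text{ for all }f\in D,\qquad \E F\le1-\frac{\epsilon-4M\tau}{2M^2}\le\exp\Big(-\frac{\epsilon-4M\tau}{2M^2}\Big).
\]
Lemma \ref{lem:erm}, Markov's inequality and Lemma \ref{lem:product} now give
\[
\Pr(\erm\in D)\le\Pr\Big(\prod_iF(\bz_i)^{w_i}\ge1\Big)\le(\E F)^\s\le\exp\Big(-\frac{\s(\epsilon-4M\tau)}{2M^2}\Big).
\]
Sum over $D$. For \eqref{eq:main}, take $\tau=\epsilon/(12M)$.
\end{proof}

\noindent{\bf Remark:} Since $3M^2\le300M^4$ for $M\ge1/10$, \eqref{eq:main} implies \eqref{eq:wrg} in that range. The events $\prod_iF(\bz_i)^{w_i}\ge1$ are measurable and do not involve the choice of minimizer. The bound therefore holds, in outer probability if necessary, however ties are broken.

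\subsection{Sharpness of the bound}\label{subsec:sharp}
It remains to show that \eqref{eq:wrg} cannot hold for smaller $M$. We use Cram\'er's theorem for fair signs \cite[Section 2.2]{dz98}. If $\bar\sigma$ is the mean of $m$ independent uniform signs and $0<\theta<1$ is fixed, then $\Pr(\bar\sigma\le-\theta)=e^{-mI(\theta)+o(m)}$, where
\[
I(\theta)=\tfrac{1+\theta}{2}\log(1+\theta)+\tfrac{1-\theta}{2}\log(1-\theta)=\tfrac12\theta^2+O(\theta^4).
\]

\begin{theorem}\label{thm:sharp}
For every $M>0$ and $c>1/3$ there are an optimally weighted networked sample, a compact, convex, $M$-bounded class $\cH$ and an $\epsilon>0$ such that, for every choice of minimizer,
\[
\Pr\big(\cE_\cH(\erm)\ge\epsilon\big)>\cN\Big(\cH,\frac{\epsilon}{12M}\Big)\exp\Big(-\frac{c\,\s\epsilon}{M^2}\Big).
\]
Taking $c=1/(300M^2)$ shows that \eqref{eq:wrg} fails for each $M<1/10$.
\end{theorem}
\begin{proof}
Multiplying labels and hypotheses by $M$, and $\epsilon$ by $M^2$, reduces the claim to $M=1$.

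\emph{Parameters.} Fix $\beta\in(0,1/4)$ with $c(1+2\beta)>1/2$. For $0<r<1/3$ put
\[
a=1-2r,\qquad d=\beta r^2,\qquad \epsilon=2ad(1-r)+(r-d)^2 .
\]
As $r\to0$ we have $\epsilon/r^2\to1+2\beta>6\beta$ and $I(r/a)/r^2\to1/2$. So we can fix $r$ with $d/2<\epsilon/12$ and $I(r/a)<c\epsilon$.

\emph{The example.} Take $k=1$ and $m$ disjoint hyperedges, so that the optimal weights are $w_i=1$ and $\s=m$. Let $\bx$ be uniform on a finite set $\cX$ of even size at least $m/r$, and let every label be $-a$. Let $\sigma$ equal $1$ on half of $\cX$ and $-1$ on the other half. Let $P$ be the convex hull of the constant $d/2$ and the functions $d\,\mathbf{1}_{\cX\setminus S}$ with $|S|\le m$. The class
\[
\cH=\{t(r\sigma+p):0\le t\le1,\ p\in P\}
\]
is the convex hull of $\{0\}\cup(r\sigma+P)$, so it is compact and convex. All residuals $f(\bx)+a$ lie in $[1-3r,1]$, so it is $1$-bounded. Every $f\in\cH$ has $\E f\ge0$, whence $f_\cH=0$ and $\cE_\cH(f)=2a\,\E f+\E f^2$. Every $f\in\cH$ is also within $d/2<\epsilon/12$ of the segment from $0$ to $r\sigma+d/2$, which lies in $\cH$ and has length less than one. Thus $\cN(\cH,\epsilon/12)\le N_0$ for some $N_0$ independent of $m$.

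\emph{The minimizers.} Suppose that $\bar\sigma=\frac1m\sum_i\sigma(\bx_i)\le-r/a$. Since $a+tr\sigma>0$ and $p\ge0$,
\[
\cE_\s\big(t(r\sigma+p)\big)\ge a^2+2atr\bar\sigma+t^2r^2,
\]
with equality exactly when $tp$ vanishes on the sample. The right side is strictly decreasing in $t\in[0,1]$, and some $p\in P$ vanishes on the sample. Hence every minimizer has the form $r\sigma+p$ with $p$ vanishing on the sample. Such a $p$ gives no weight to the constant $d/2$, so $\E p\ge d(1-m/|\cX|)\ge d(1-r)$. As $|r\sigma+p|\ge r-d$, its sample error is at least $\epsilon$.

Consequently $\Pr(\cE_\cH(\erm)\ge\epsilon)\ge e^{-mI(r/a)+o(m)}$, which exceeds $N_0e^{-cm\epsilon}$ for large $m$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
The sample error bound of Wang, Ramon and Guo follows from H\"older's inequality, the tangent inequality \eqref{eq:tangent}, and Markov's inequality on each set of a cover. The argument gives the exponent $\s\epsilon/(3M^2)$, which cannot be improved at their covering radius, even for independent examples. It would be interesting to know which other losses have an analogue of \eqref{eq:tangent} that also yields the optimal constant.

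\end{document}
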